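# Fair Wasserstein Coresets Can Take Exponentially Many Iterations in the Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Wasserstein coresets (`FWC`) summarize a dataset by weighted synthetic samples that satisfy demographic parity. They are computed by a constrained version of Lloyd's algorithm. Without the constraints, this algorithm stops after polynomially many iterations whenever the features lie on a grid of polynomial side length. We show that the constraints destroy this property. Our results concern the algorithm in exact arithmetic, with $G$ protected groups and the $\ell_1$ or squared Euclidean cost. They hold for every fixed positive rational target distribution and every fixed rational tolerance $\epsilon\in(0,1)$. With a single unnormalized feature of $O(\log G)$ bits, we prove that: (i) `FWC` can take $2^{\Omega(G)}$ iterations for three or more outcomes, and $2^{\Omega(\sqrt G)}$ for binary outcomes; (ii) this happens from a class-wise k-means start, under every tie-breaking rule, and after perturbing the feature by an inverse-polynomial fraction of its range; and (iii) predicting the returned Wasserstein cost within any constant factor is PSPACE-hard. Under standard tie-breaking we also prove an upper bound of $2^{O(G)}$ times a polynomial in the input size and the grid's side length. The order of the exponent is therefore optimal for three or more outcomes.

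## 1 Introduction

A coreset replaces a large dataset with a small weighted one, and it is useful only if it is cheap to build. When the data describe people, the summary may also have to treat protected groups equitably. The number of groups can be large, since every combination of protected attributes defines one. It is therefore important to know how the cost of building a fair summary depends on this number.

Xiong et al. [1] introduced fair Wasserstein coresets (`FWC`), which minimize the transport cost to the data subject to demographic parity. Their algorithm alternates between a linear program, which assigns records to representatives, and an update, which moves each representative to a mean or a median. They bound the work for the linear program by a polynomial in the number of groups, and they prove finite termination when the updates are unique [1, Section 5]. They give no quantitative bound on the number of iterations. They point out that `FWC` shares the exponential worst case of k-means, and suggest capping the iterations [1, Appendix D].

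For k-means, that worst case is fragile. It requires coordinates of very high precision [6], and it disappears under small random perturbations [7]. One might hope that the guarantees of [1] can be strengthened in the same way. We show that they cannot, because the parity constraints are a separate and robust source of long runs. A parity constraint fixes a ratio between two masses. Ratios multiply along a chain of groups, so the linear program produces exponentially small numbers even when the input has low precision.

**Contributions.** Let $G$ be the number of groups. We fix the cost, the outcome set, the target and the tolerance as in Section 2, and study the algorithm in exact arithmetic.

1. We show that `FWC` with one feature simulates a class of Boolean networks, one step per iteration (Sections 3 and 4).
2. We deduce lower bounds of $2^{\Omega(G)}$ iterations for at least three outcomes and $2^{\Omega(\sqrt G)}$ for two. The instances have $n=O(G)$ records on a grid of $O(n^3)$ points. The bounds hold from a class-wise k-means start and survive small perturbations. For that many iterations, the objective exceeds its final value by any prescribed constant factor (Section 5.1).
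3. For features in $\{0,\dots,\Delta\}^d$ and standard tie-breaking, we prove an upper bound of $2^{O(G)}n^5d\Delta^2$ iterations. With at least three outcomes, $2^{O(G)}$ cannot be replaced by $2^{o(G)}$ (Section 5.2).
4. We prove that deciding whether the returned cost is below a threshold is PSPACE-complete, even for one feature written in unary. Without the parity constraints the same problem is in P (Section 5.3).

Appendix A fixes the constants of the construction, Appendix B contains the proofs, and Appendix C discusses limitations.

## 2 Background and Related Work

**Notation.** The records are $Z_i=(D_i,X_i,Y_i)$ for $i\in[n]$, with features $X_i\in\mathbb R^d$. There are $G$ groups and $L\ge2$ outcomes. A *class* is a pair $\alpha=(v,y)$ of a group and an outcome. The coreset has $m\le n$ *representatives* $\hat Z_j$, each with a fixed class and a movable feature vector $\hat X_j$. The cost between points of classes $\alpha=(v,y)$ and $\beta=(v',y')$, with features $x$ and $x'$, is

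$$\|x-x'\|_p^p+\kappa(\alpha,\beta),\qquad \kappa(\alpha,\beta)=\kappa_D\mathbf 1[v\ne v']+\kappa_Y\mathbf 1[y\ne y'],$$

where $p\in\{1,2\}$, $\kappa_D>0$ and $\kappa_Y\ge0$. With one-hot labels, the $\ell_1$ and squared Euclidean costs of [1] have this form. We write $C(\hat X)$ for the $n\times m$ cost matrix.

**Demographic parity.** Let $\tau$ be a target distribution on the outcomes, with positive entries, and let $0<\epsilon<1$. The parity condition of [1, 14] requires the vector of outcome masses of each group to lie in the cone

$$\mathcal K=\Big\{\theta\in\mathbb R^L:\ (1-\epsilon)\tau_y\sum_{y'}\theta_{y'}\le\theta_y\le(1+\epsilon)\tau_y\sum_{y'}\theta_{y'}\ \text{ for all }y\Big\}.$$

Throughout, $p,\kappa_D,\kappa_Y,L,\tau,\epsilon$ are fixed and rational. We also fix integers $h\ge2$ and $B\ge2$, which will be a compression ratio and an approximation factor. Constants may depend on all of these.

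**The `FWC` iteration.** A *plan* is a nonnegative $n\times m$ matrix $P$ with row sums $1$, so that each record has unit mass. Let $\theta_{v,y}(P)$ be the total mass sent to representatives of class $(v,y)$. The objective is

$$F(\hat X)=\frac1n\min\big\{\langle C(\hat X),P\rangle:\ P\text{ is a plan and }\theta_v(P)\in\mathcal K\text{ for every group }v\big\}.\tag{1}$$

We consider only instances for which (1) is feasible. Iteration $k=0,1,\dots$ of [1, Algorithm 1] has two steps.

- *Assignment:* choose an optimal plan $P^k$ for $\hat X^k$ in (1).
- *Update:* choose a minimizer $\hat X^{k+1}$ of $\langle C(\cdot),P^k\rangle$.

The algorithm stops and returns $\hat X^k$ if $\hat X^k$ is itself a minimizer in the update. The values $F(\hat X^k)$ do not increase. Their infimum $F_\infty$ is the Wasserstein cost of the returned coreset whenever the run stops.

Our lower bounds allow arbitrary choices in both steps. For upper bounds, we call a run *standard* if every $P^k$ is a vertex of the feasible polytope, representatives with no mass stay in place, and each median is an endpoint or the midpoint of the interval of medians.

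Xiong et al. allocate representatives in proportion to class sizes, and use k-means for initialization. We formalize this as the *k-means start*. A class with $n_\alpha$ records receives $\lceil n_\alpha/h\rceil$ representatives, placed at the centers of an optimal k-means clustering of that class's features.

**Iteration bounds for Lloyd's algorithm.** For Lloyd's algorithm [2], Arthur and Vassilvitskii [3] proved a lower bound of $2^{\Omega(\sqrt n)}$ iterations in high dimension. Vattani [4] improved this to $2^{\Omega(n)}$ in the plane, and Roughgarden and Wang [5] showed that predicting the output is PSPACE-complete. These are the closest earlier results to ours.

In the other direction, Har-Peled and Sadri [6] proved a polynomial bound for points on a grid of polynomial side length. Arthur, Manthey and Röglin [7] proved a polynomial smoothed bound. Thus no embedding of a hard k-means instance can give our results. Our upper bound extends the grid argument of [6].

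Borgwardt, Brieden and Gritzmann [8] give an $n^{O(dm)}$ iteration bound for a k-means variant with fractional assignments and bounds on cluster sizes. Cheng et al. [9] prove hardness of approximation for fair k-means on the line. Their constraints apply to each cluster, and their result concerns the optimum rather than an iterative method.

**Techniques.** Driving a computation with an exponentially long descent is an idea from the theory of symmetric threshold networks [10, 11]. Our clock uses the four-phase handshake of asynchronous circuits [15]. The multiplication of gains along a path is familiar from generalized flows [12]. Our contribution is to realize such dynamics through parity constraints, with all geometric margins bounded below by a constant.

## 3 Priority Networks

Suppose that a representative receives several masses of very different sizes. Its mean and its median then lie close to the record that sends the largest mass. We first study a discrete model of this behavior.

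A *priority network* has a finite set of *switches* and an ordered list of $J$ *rules*. A *state* $s$ assigns a bit $s_t$ to each switch $t$. In every state, each rule casts one vote:

- an unconditional rule $(t,b)$ votes for the value $b$ at switch $t$;
- a conditional rule $(g;t,b)$ votes for $1$ at switch $g$ if $s_g=1$, and for $b$ at switch $t$ if $s_g=0$.

We require that every switch receive a vote in every state. In the next state, each switch takes the value chosen by the first rule that votes on it.

Reading a switch has a side effect, since the rule may vote on the switch that it reads. The next lemma controls this effect. A *list* is an expression $[\neg g_1\Rightarrow b_1;\dots;\neg g_r\Rightarrow b_r]$, possibly ending in "else $b$". Its value is $b_i$ for the first $i$ with $s_{g_i}=0$. If there is no such $i$, its value is $b$, or is undefined when there is no final clause.

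**Lemma 3.1.** *Suppose that the switches are ordered and that each switch $t$ has two lists: a list $U_t$ that reads only earlier switches, and a list $V_t$ that reads arbitrary switches and is always defined. Then a priority network with one auxiliary switch implements the map*

$$s'_t=\begin{cases}U_t(s)&\text{if }U_t(s)\text{ is defined},\\ s_t\vee V_t(s)&\text{otherwise.}\end{cases}$$

*Its number of rules is linear in the total length of the lists.*

A *program* has Boolean registers $z_1,\dots,z_K$ with given initial values. One *round* executes $z_j\leftarrow\neg(z_{i(j)}\wedge z_{i'(j)})$ for $j=1,\dots,K$ in order, where $i(j),i'(j)\neq j$.

**Lemma 3.2.** *Given a program and $N\ge1$ in unary, one can construct in polynomial time a priority network with $O(K+N)$ rules, an initial state and a switch $\mathsf{out}$ with the following properties. The switch $\mathsf{out}$ is $0$ at all times before $2^N$. It eventually becomes $1$ if and only if $z_K=1$ after $2^N$ rounds.*

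## 4 Encoding a Priority Network as a Dataset

Fix a priority network with a distinguished switch $\mathsf{out}$ and an initial state $s^0$. Dividing costs by $\kappa_D$ and features by $\kappa_D^{1/p}$, we may assume that $\kappa_D=1$.

We build the dataset in four steps: (i) we use two groups to scale down a mass, (ii) we give each rule a mass that reflects its priority, (iii) we place the records on the line, and (iv) we pad the classes to the required sizes. The construction uses

$$T=B(\kappa_Y+3)+2,$$

small constants $\delta,\eta_0,\eta>0$, and large integer constants $W,\lambda$. They are chosen in Appendix A and do not depend on the network. Put $M=\delta^p$.

**Step 1. Scale down a mass with two groups.** The polytope $\mathcal K\cap\{\sum_y\theta_y=1\}$ has dimension $L-1\ge1$, and its vertices are rational and positive. Some vertex is not the uniform distribution. Scale it to an integer vector $a$, and number the outcomes so that $a_1=\max_ya_y>a_2$. Put

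$$\rho=(a_2/a_1)^2<1,\qquad\gamma=\rho^\lambda .$$

Since $a$ spans an extreme ray of $\mathcal K$, the set

$$\mathcal N=\{\pi\in a^\perp:\ \langle\pi,\theta\rangle>0\text{ for all }\theta\in\mathcal K\setminus\mathbb Ra\}$$

is a nonempty cone. It is open in $a^\perp$, being defined by strict inequalities at the finitely many other vertices. Fix $\nu\in\mathcal N$ with $\|\nu\|_\infty\le1/4$.

There are two *slack groups*, $0$ and $0'$, whose constraints will not bind. All other groups come in pairs called *reducers*. We assign the *reference price* $\pi^\circ_{v,y}=\nu_y$ to each class of a reducer, and the reference price $0$ to each class of a slack group.

Mass will move through *spokes*. A spoke of class $\alpha$ can pass any amount in $[0,1]$ from that class to one designated representative. A *link* $\alpha\to\beta$ is a spoke of class $\alpha$ whose designated representative has class $\beta$ and is held in place. Step 3 gives their geometry.

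A reducer $(v,v')$ has the *input* class $(v,1)$ and the *output* classes $(v',y)$ for $y\ge2$. It contains the link $(v',1)\to(v,2)$, and a link $(0,1)\to(v,y)$ for each $y\ge3$. The class counts of both groups will be proportional to $a$, and the optimal plan will keep their masses proportional to $a$.

Suppose that the input gains mass $w$. Then group $v$ must gain $(w/a_1)a$, so it draws $a_2w/a_1$ from $(v',1)$. In turn, group $v'$ must lose $(a_2w/a_1^2)a$. Hence

$$\text{output }y\text{ passes on the mass }\omega_yw,\qquad\text{where }\omega_y=a_2a_y/a_1^2\le1\text{ and }\omega_2=\rho.\tag{2}$$

**Step 2. Give each rule a mass.** A *chain* is a sequence of reducers in which output $2$ of each is linked to the input of the next. A *trunk* is a chain whose first input has one extra record, which acts as the mass $w=1$. Each rule $r\in[J]$ is attached to an output in a trunk, called its *port*.

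- If $L\ge3$, we use one trunk of $2\lambda J$ reducers. The port of rule $r$ is output $3$ of reducer number $2\lambda r$. It must pass on the mass $w_r=(a_3/a_2)\gamma^{2r}$.
- If $L=2$, rule $r$ has its own trunk of $2\lambda r$ reducers. Its port is output $2$ of the last one, and $w_r=\gamma^{2r}$.

Each port is linked to the first input of a new chain of $\lambda$ reducers, the *branch* of the rule. For a rule $(t,b)$ or $(g;t,b)$, output $2$ of the last reducer of the branch has a *write spoke* to switch $t$. For a conditional rule, the port also has a *read spoke* to switch $g$. Every output that has no spoke so far is linked to $(0,1)$.

A conditional rule can therefore send $w_r$ to switch $g$, or $\gamma w_r$ to switch $t$. The number of groups is

$$G=O(J)\ \text{ if }L\ge3,\qquad G=O(J^2)\ \text{ if }L=2.\tag{3}$$

**Step 3. Place the records on the line.** Every link and every switch occupies its own *block*. We give nominal positions relative to the origin of the block. A *post* is a representative accompanied by records of its own class at its position. These records are its *anchors*, and there are $W$ of them unless stated otherwise.

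Consider a spoke of class $\alpha$ whose designated representative has class $\beta$. The spoke *at $x$ with offset $o$* consists of one *loose record* of class $\alpha$ at $x$, and a post of class $\alpha$ at $x-R$, where $R>0$ is given by

$$R^p=\kappa(\alpha,\beta)+\pi^\circ_\alpha-\pi^\circ_\beta+o.\tag{4}$$

The two classes always belong to different groups, and $0\le o\le1/2$. Thus $1/2\le R^p\le\kappa_Y+2$.

The block of a link $\alpha\to\beta$ contains a post of class $\beta$ at $0$, and a spoke of class $\alpha$ at $0$ with offset $0$.

The block of a switch $t$ contains the following.

- A representative of class $(0,1)$ without anchors, called the *hub*. It is the designated representative of all spokes in the block. Its position, near $0$ or near $\delta$, will store $s_t$.
- Each read spoke to $t$, at $\delta$, and each write spoke to $t$, at $b\delta$, where $b$ is the value in the rule. All have offset $M/2$. These spokes belong to pairwise different reducer groups.
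- Two records of class $(0,1)$, the *decoys*, at $\delta s^0_t-4T$ and $\delta s^0_t+4T$. At the same two positions there are posts of classes $(0',1)$ and $(0',2)$. The decoys make k-means initialize the hub at $\delta s^0_t$. Afterwards these two posts serve them.

The block of $\mathsf{out}$ also contains a *pile* of $H$ records of class $(0,2)$ at $T$. The pile has a post of the same class, with $WH$ anchors, at $T+\big((T-\delta/2)^p+\kappa_Y\big)^{1/p}$. Here $H$ is the total number of loose records and decoys, multiplied by $\lceil(10T)^p+1+\kappa_Y\rceil$. There are at most $J$ switches, so $H=\Theta(G)$.

**Step 4. Pad the classes.** Suppose that class $\alpha$ has $m'_\alpha$ representatives and $n'_\alpha$ records so far. Any total $n_\alpha\ge2h(m'_\alpha+n'_\alpha+1)$ can be reached as follows. Add $\lceil n_\alpha/h\rceil-m'_\alpha$ posts, each in a new block, and distribute the $n_\alpha-n'_\alpha$ missing records among them as anchors, at least one each. We prescribe these totals:

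- Each reducer group has as its count vector a large constant multiple of $a$, apart from the extra record at the start of each trunk.
- Group $0'$ has count vector $n'\tau$.
- Group $0$ has the count vector that makes the overall outcome counts equal to $n\tau$.

Choose first $n'$ and then $n$ to be sufficiently large constant multiples of $H$, with $n'\tau$ and $n\tau$ integral. Since $\tau$ is interior to $\mathcal K$, we can ensure that the count vectors of both slack groups remain in $\mathcal K$ when each entry changes by at most $2H$. In particular, $n=\Theta(G)$.

Finally, place consecutive block origins at distances that are at least $20Tn^2$ and are $O(n^2)$. The whole dataset has diameter $O(n^3)$.

In the rest of this section, **every record may lie anywhere within $\eta$ of its nominal position**. We say that $\hat X$ *encodes* a state $s$ if every post is within $\eta_0$ of its nominal position, and the hub of each switch $t$ is within $\eta_0$ of $\delta s_t$.

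### 4.1 The Assignment Step

A read spoke saves about $M/2$ per unit of mass when its switch is $1$, and costs about $M/2$ extra otherwise. The corresponding amount for the write spoke is scaled by $\gamma$ along the branch. The choice of each rule is therefore decided by the switch that it reads.

**Lemma 4.1.** *If $\hat X$ encodes $s$, then (1) has a unique optimal plan, and it has the following properties.*

1. *Each anchor goes to its post, and each decoy goes to the post at its nominal position. Each loose record is divided between the post and the designated representative of its spoke.*
2. *If rule $r$ is $(g;t,b)$ and $s_g=1$, its read spoke passes $w_r$ and its write spoke passes nothing. Otherwise its write spoke passes $\gamma w_r$, and its read spoke, if present, passes nothing.*
3. *The pile goes to its post if $s_{\mathsf{out}}=0$, and to the hub of $\mathsf{out}$ if $s_{\mathsf{out}}=1$.*

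### 4.2 The Update Step

**Lemma 4.2.** *If $\hat X^k$ encodes a state $s$ with $s_{\mathsf{out}}=0$, then every minimizer in the update encodes the successor of $s$.*

The simulation begins in the correct state, and the objective reveals the output.

**Lemma 4.3.** *The k-means start encodes $s^0$. With probability at least $1-n^{-2}$, the same start results from k-means++ seeding [13] followed by Lloyd's algorithm in each class.*

**Lemma 4.4.** *Suppose that $\hat X^k$ encodes $s$, and put $f=(\kappa_Y+3)H/n$. If $s_{\mathsf{out}}=0$, then $F(\hat X^k)>Bf$. If $s_{\mathsf{out}}=1$, then $F_\infty\le f$.*

## 5 Theoretical Results

We now state the consequences for the number of iterations and for the difficulty of predicting the output.

### 5.1 Lower Bounds

**Theorem 5.1.** *Fix the parameters of Section 2. There are constants $c,\eta_*>0$ and $q_0\in\mathbb N$ with the following property. For every sufficiently large $G$, put*

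$$k_0=2^{cG}\ \text{ if }L\ge3,\qquad k_0=2^{c\sqrt G}\ \text{ if }L=2.$$

*There is a dataset with at most $G$ groups, $n=\Theta(G)$ records and outcome frequencies $\tau$. It has one feature, whose values are nonnegative multiples of $1/q_0$ of size $O(n^3)$. Move each feature value arbitrarily by at most $\eta_*$. Then every run of `FWC` from the k-means start of the resulting data lasts more than $k_0$ iterations, and for every $k\le k_0$:*

1. *some representative moves by at least $\eta_*$ in iteration $k$;*
2. *$F(\hat X^k)>B\,F_\infty$.*

By the first property, a stopping rule that waits for all movements to fall below $\eta_*$ does not shorten these runs. By the second, any polynomial cap on the iterations can lose an arbitrarily large constant factor relative to the uncapped algorithm.

The bound also applies when $G$ and $m$ are much smaller than $n$. Repeating every record the same number of times, with the same starting representatives, does not change the possible iterates.

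**Corollary 5.2 (smoothed lower bound).** *Add independent Gaussian noise of standard deviation $\eta_*/(2\sqrt{\ln n})$ to the feature values in Theorem 5.1, leaving the labels unchanged. This is an $\Omega(n^{-3}/\sqrt{\log n})$ fraction of the feature range. With probability at least $1-2/n$, `FWC` from the k-means start takes $2^{\Omega(n)}$ iterations if $L\ge3$, and $2^{\Omega(\sqrt n)}$ iterations if $L=2$.*

### 5.2 Upper Bound

**Theorem 5.3.** *Let the features lie in $\{0,\dots,\Delta\}^d$, with $\Delta\ge1$, and let the representatives start in $[0,\Delta]^d$. Every standard run of `FWC` stops within $2^{O(G)}n^5d\Delta^2$ iterations. Without the parity constraints, it stops within $O(n^5d\Delta^2)$ iterations. Neither bound depends on $\kappa_D$ or $\kappa_Y$.*

After multiplying the features by $q_0$, the instances of Theorem 5.1 have $d=1$ and $\Delta=O(G^3)$. Thus, for $L\ge3$, no bound of the form $2^{o(G)}\operatorname{poly}(n,d,\Delta)$ is possible. For every $L\ge2$, deleting the parity constraints makes standard runs on those same instances polynomially long.

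### 5.3 Hardness of Predicting the Output

**Theorem 5.4.** *Fix any deterministic polynomial-time implementation of an iteration that produces standard runs. The input consists of a dataset with one feature, given in unary as multiples of $1/q_0$, starting representatives at rational positions within its range, and a rational threshold $f$. Deciding whether $F_\infty\le f$ is PSPACE-complete. It remains PSPACE-hard for the k-means start, under the promise that $F_\infty\le f$ or $F_\infty>Bf$. Without the parity constraints, the problem is in P.*

Unless P equals PSPACE, no polynomial-time method can therefore skip ahead to the coreset that `FWC` returns, or estimate its cost within a constant factor.

## 6 Discussion and Conclusions

On low-precision data, the worst-case length of an exact `FWC` run is governed by the number of protected groups. Standard runs are polynomially long when $G=O(\log n)$. In general, for at least three outcomes, an exponential dependence on $G$ is both necessary and sufficient. The long runs need only one feature, and they survive k-means initialization and small perturbations.

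Questions left open include: (i) the correct exponent for binary outcomes, which we place only between orders $\sqrt G$ and $G$; (ii) whether the squared cost has polynomial smoothed complexity for fixed $G$; and (iii) what guarantees hold for a variant that rounds away small masses and accepts a small additional violation of parity.

# Appendix

## A Details on the Choice of Constants

As in Section 4, let $\kappa_D=1$. Note that $T\ge\kappa_Y+5$. Each block has nominal diameter at most $8T$. If all points move by at most $1$, blocks have diameter at most $10T$ and remain at least $10Tn^2$ apart.

Given class prices $\pi$, the *net cost* of a record at a representative of class $\beta$ is the transport cost minus $\pi_\beta$. We call the following representatives *permitted* for a record:

- for an anchor, its post;
- for a decoy, the post at its nominal position;
- for a loose record, the post and the designated representative of its spoke;
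- for a pile record, the pile's post and the hub of $\mathsf{out}$.

The *reference configuration* consists of the nominal positions for $\delta=0$, with every hub at $0$, together with the prices $\pi^\circ$.

**Lemma A.1.** *There is a constant $\mu\in(0,1]$, depending only on $p$, $\kappa_Y$ and $T$, with the following property. If all positions and prices are within $\mu$ of the reference configuration, then each record has strictly smaller net cost at every permitted representative than at every other representative.*

*Proof.* We show that the margin is at least $1/2$ in the reference configuration. There, by (4) and the position of the pile's post, all permitted representatives of a record have equal net cost. This cost is at most $T^p+\kappa_Y$. Representatives in other blocks are at distance at least $10T$, even after the perturbation, so we may ignore them.

An anchor pays at most $1/4$ at its post. Any other representative in its block belongs to another group or lies at distance at least $T$. Its net cost is therefore at least $3/4$.

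A decoy pays at most $1+\kappa_Y$ at its permitted post. All other representatives are at distance at least $T$, so their net cost is at least $T-1/4$.

For the loose record of a link, both representatives in the block are permitted. It remains to consider a loose record or a pile record in a switch block. Let it have class $\alpha$ and position $x\in\{0,T\}$, and put $\beta=(0,1)$. It pays $x^p+\kappa(\alpha,\beta)$ at the hub. The post of another spoke, of class $\alpha'$ and at position $-R$, has net cost

$$(x+R)^p+\kappa(\alpha,\alpha')-\pi^\circ_{\alpha'}\ \ge\ x^p+\kappa(\alpha',\beta)+\kappa(\alpha,\alpha')\ \ge\ x^p+\kappa(\alpha,\beta)+1.$$

The first inequality uses (4). The second holds because the group of $\alpha'$ differs from the groups of both $\alpha$ and $\beta$. Every remaining representative that is not permitted has price $0$ and lies at distance at least $2T$. Its net cost is at least $(2T)^p\ge T^p+\kappa_Y+1$.

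Within a block, net costs are Lipschitz functions of positions and prices, with a constant depending only on $p$ and $T$. A sufficiently small $\mu$ therefore preserves all the strict inequalities. ∎

We choose the constants in the following order.

1. Decrease $\mu$ so that $\nu+\xi\in\mathcal N$ whenever $\xi\in a^\perp$ and $\|\xi\|_\infty\le\mu$.
2. Choose $\delta\in(0,1]$ so that $3LM/(1-\rho)\le\mu$. Require also that all nominal positions, including both hub positions, be within $\mu/2$ of their reference values. The nominal positions are given by finitely many continuous functions of $\delta$, which do not depend on the network.
3. Put $\zeta=(1-\rho)M/(32L)$. Choose $\eta_0\le\min\{\mu/2,\delta/4\}$ so that moving two points of a block by at most $\eta_0$ each changes their cost by at most $\zeta/2$.
4. Choose $W\ge20T/\eta_0$, and choose $\lambda$ with $\gamma=\rho^\lambda\le\eta_0/4$. Then $\gamma\le1/16$ and $\gamma/(1-\gamma)\le\eta_0/2$.
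5. Step 4 of the construction now gives $n\le C_1H$ for a constant $C_1$. Put $\eta=\min\{\eta_0/2,\,1/C_1\}$.

## B Theoretical Proofs

We first prove the statements on priority networks, then the simulation lemmas, and finally the results of Section 5.

### B.1 Priority Networks

**Proof of Lemma 3.1.** Let $\bot$ be the auxiliary switch. In a list for $t$, translate each entry $\neg g\Rightarrow b$ into the rule $(g;t,b)$, and a final clause into $(t,b)$. Arrange the rules in this order:

1. the rule $(\bot,0)$;
2. the lists $U_t$, in the order of the switches;
3. a rule $(t;\bot,0)$ for each $t$;
4. the lists $V_t$.

A vote on $t$ comes from an entry of $U_t$ or $V_t$ that applies, or from a rule that reads $t$. A vote of the second kind is for $1$, is cast only when $s_t=1$, and comes after all of $U_t$.

If $U_t(s)$ is defined, it therefore gives the first vote on $t$. If it is undefined and $s_t=1$, the first vote is for $1$, because $(t;\bot,0)$ precedes $V_t$. If it is undefined and $s_t=0$, the first vote is $V_t(s)$. ∎

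**Proof of Lemma 3.2.** We use Lemma 3.1. The network has levels $\ell=0,\dots,N$, each with a request switch $\mathsf{req}_\ell$ and an acknowledgment switch $\mathsf{ack}_\ell$. Level $0$ executes one round per request. Level $\ell\ge1$ calls level $\ell-1$ twice, and records its progress in switches $\phi^\ell_1,\dots,\phi^\ell_4$.

Level $0$ consists of the registers, a delay line $u_1,\dots,u_{K+2}$, and switches $\mathsf{clr}_j,\mathsf{wr}_j$ for $j\in[K]$. We use the names $u_0=\mathsf{req}_0$, $\mathsf{ack}_0=u_{K+2}$, and $\mathsf{ack}_\ell=\phi^\ell_4$ for $\ell\ge1$. The lists are given below. A blank $V_t$ means "else $0$".

| $t$ | $U_t$ | $V_t$ |
|---|---|---|
| $\mathsf{req}_N$ | else $1$ | |
| $\phi^\ell_1$ | $\neg\mathsf{req}_\ell\Rightarrow0$ | $\neg\mathsf{ack}_{\ell-1}\Rightarrow0$; else $1$ |
| $\phi^\ell_2$ | $\neg\mathsf{req}_\ell\Rightarrow0$ | $\neg\phi^\ell_1\Rightarrow0$; $\neg\mathsf{ack}_{\ell-1}\Rightarrow1$; else $0$ |
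| $\phi^\ell_3$ | $\neg\mathsf{req}_\ell\Rightarrow0$ | $\neg\phi^\ell_2\Rightarrow0$; $\neg\mathsf{ack}_{\ell-1}\Rightarrow0$; else $1$ |
| $\phi^\ell_4$ | $\neg\mathsf{req}_\ell\Rightarrow0$ | $\neg\phi^\ell_3\Rightarrow0$; $\neg\mathsf{ack}_{\ell-1}\Rightarrow1$; else $0$ |
| $\mathsf{req}_{\ell-1}$ | $\neg\mathsf{req}_\ell\Rightarrow0$; $\neg\phi^\ell_1\Rightarrow1$; $\neg\phi^\ell_2\Rightarrow0$; $\neg\phi^\ell_3\Rightarrow1$; else $0$ | |
| $u_j$ | $\neg u_{j-1}\Rightarrow0$; else $1$ | |
| $\mathsf{clr}_j$ | $\neg u_{j-1}\Rightarrow1$; $\neg u_j\Rightarrow0$; else $1$ | |
| $\mathsf{wr}_j$ | $\neg\mathsf{clr}_j\Rightarrow1$; else $0$ | |
| $z_j$ | $\neg\mathsf{clr}_j\Rightarrow0$ | $\neg\mathsf{wr}_j\Rightarrow0$; $\neg z_{i(j)}\Rightarrow1$; $\neg z_{i'(j)}\Rightarrow1$; else $0$ |
| $\mathsf{out}$ | empty | $\neg\mathsf{ack}_N\Rightarrow0$; $\neg z_K\Rightarrow0$; else $1$ |

Order the switches as $\mathsf{req}_N,\phi^N,\mathsf{req}_{N-1},\dots,\phi^1,\mathsf{req}_0$, followed by $u_1,\dots,u_{K+2}$, the $\mathsf{clr}_j$, the $\mathsf{wr}_j$, the $z_j$ and $\mathsf{out}$. Then each $U_t$ reads only earlier switches.

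Call level $\ell$ *idle* if all $\mathsf{clr}_j$ are $1$ and the following switches are $0$: all $u_j$ with $j\ge1$, all $\mathsf{wr}_j$, all $\phi^{\ell'}_i$ with $\ell'\le\ell$, and all $\mathsf{req}_{\ell'}$ with $\ell'<\ell$. We claim that an idle level $\ell$ behaves as follows.

- (a) While $\mathsf{req}_\ell=0$, it stays idle and the registers do not change.
- (b) If $\mathsf{req}_\ell$ becomes $1$ and stays $1$, then $\mathsf{ack}_\ell$ eventually becomes $1$. At that moment exactly $2^\ell$ rounds have been executed. Nothing at levels up to $\ell$ changes afterwards while $\mathsf{req}_\ell=1$.
- (c) If $\mathsf{req}_\ell$ then becomes $0$ and stays $0$, then $\mathsf{ack}_\ell$ eventually becomes $0$. At that moment the level is idle, and the registers have not changed.

Statement (a) follows from the table. We prove (b) and (c) by induction.

Let $\ell=0$, and let $\mathsf{req}_0$ become $1$ at time $k$. Then $u_j$ becomes $1$ at time $k+j$. Hence $\mathsf{clr}_j=0$ only at time $k+j$, and $\mathsf{wr}_j=1$ only at time $k+j+1$. Register $z_j$ is $0$ at time $k+j+1$. At time $k+j+2$ it takes the value $\neg(z_{i(j)}\wedge z_{i'(j)})$, evaluated at time $k+j+1$. At that time, registers of smaller index have their new values, and those of larger index have their old values.

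Thus one round is complete at time $k+K+2$, which is when $\mathsf{ack}_0$ becomes $1$. When the request returns to $0$, the delay line empties without producing the pattern $u_{j-1}=1$, $u_j=0$. This proves (b) and (c) for level $0$.

Let $\ell\ge1$, and let $\mathsf{req}_\ell$ become $1$. The vector $\phi^\ell$ passes through

$$0000,\quad1000,\quad1100,\quad1110,\quad1111.$$

In these five phases, $\mathsf{req}_{\ell-1}$ is set to $1,0,1,0,0$, with a delay of one step. Each of the first four phases ends only after $\mathsf{ack}_{\ell-1}$ has changed to the value requested in that phase. The induction hypothesis therefore applies to each phase. Level $\ell-1$ completes two calls and is idle when $\phi^\ell_4$ becomes $1$, which proves (b). One step after $\mathsf{req}_\ell$ returns to $0$, we have $\phi^\ell=0000$ and still $\mathsf{req}_{\ell-1}=0$. This proves (c).

Start with level $N$ idle, $\mathsf{req}_N=1$, $\mathsf{out}=\bot=0$, and the given register values. By (b), $\mathsf{ack}_N$ becomes $1$ after exactly $2^N$ rounds, which take at least $2^N$ steps. The registers are constant from then on. The last row of the table gives the result. ∎

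### B.2 The Simulation

**Proof of Lemma 4.1.** We construct prices that certify both optimality and uniqueness.

*The certificate.* Suppose that $\pi_v=0$ for the slack groups and $\pi_v\in\mathcal N$ for all reducer groups. Let $\tilde C_{ij}$ denote the net costs. Every feasible plan satisfies

$$\langle C(\hat X),P\rangle=\sum_{i,j}P_{ij}\tilde C_{ij}+\sum_v\langle\pi_v,\theta_v(P)\rangle\ \ge\ \sum_i\min_j\tilde C_{ij}.\tag{5}$$

Equality holds exactly when both of the following conditions hold:

- (E1) every record uses only representatives of minimum net cost;
- (E2) $\theta_v(P)$ is a multiple of $a$ for every reducer group $v$.

*The prices.* Consider a spoke $e$ of class $\alpha$, whose designated representative has class $\beta(e)$. Under the prices $\pi^\circ$, let $\Gamma_e$ be the net cost of its loose record at the designated representative, minus the net cost at its own post. By (4) and the choice of $\eta_0$, the number $\Gamma_e$ is within $\zeta$ of

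$$\begin{cases}0&\text{for a link},\\ |x-\delta s_t|^p-M/2\in\{-M/2,\,M/2\}&\text{for a spoke at }x\text{ in the block of switch }t.\end{cases}\tag{6}$$

Under the prices $\pi=\pi^\circ+\xi$, the same difference is $\Gamma_e+\xi_\alpha-\xi_{\beta(e)}$. We call it the *reduced cost* of $e$.

Set $\xi=0$ on the slack groups. The links between reducers form a forest directed away from the starts of the trunks. Process the reducers from the leaves toward the roots, and for a reducer $(v,v')$ do the following.

1. For each output $\alpha$, put $\xi_\alpha=-\min_e(\Gamma_e-\xi_{\beta(e)})$, where $e$ ranges over its one or two spokes.
2. Determine $\xi_{v',1}$ from $\langle\xi_{v'},a\rangle=0$.
3. For $y\ge2$, choose $\xi_{v,y}$ so that the unique link into $(v,y)$ has reduced cost zero.
4. Determine $\xi_{v,1}$ from $\langle\xi_v,a\rangle=0$.

All reduced costs are now zero, except at a port with two spokes. There, a spoke that does not attain the minimum has positive reduced cost.

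*Bounds on the prices.* Substituting items 2 and 3 into item 4, and using $a_y\le a_1$, gives

$$\Big|\xi_{v,1}-\sum_{y\ge2}\omega_y\,\xi_{v',y}\Big|\le(L-1)\zeta.\tag{7}$$

An output $\alpha$ whose only spoke is a link to $\beta$ satisfies $|\xi_\alpha-\xi_\beta|\le\zeta$. An output with a write spoke satisfies $|\xi_\alpha|\le M/2+\zeta$.

Along a branch, (7) therefore gives $|\xi_{v,1}|\le\rho u+2L\zeta$. Here $u$ is the value of $|\xi|$ at the next input, or $u=M/2$ for the last reducer. At the first input $\beta$ of the branch we obtain

$$|\xi_\beta|\le\frac{\gamma M}2+\frac{2L\zeta}{1-\rho}\le\frac M8 .$$

So the link $e$ that leaves a port has $|\Gamma_e-\xi_{\beta(e)}|<M/4$. By (6), a read spoke to $g$ has $\Gamma_e<-M/4$ if $s_g=1$, and $\Gamma_e>M/4$ if $s_g=0$. Its designated representative has $\xi_{\beta(e)}=0$. Hence the minimum in item 1 is attained only by the read spoke if $s_g=1$, and only by the link if $s_g=0$.

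Every port has $|\xi_\alpha|\le M$, and a reducer has at most one port. Along a trunk, (7) thus gives $|\xi_{v,1}|\le\rho u+2M$, where now $u=0$ for the last reducer. All inputs therefore satisfy $|\xi_\alpha|\le2M/(1-\rho)$, and all outputs satisfy $|\xi_\alpha|\le3M/(1-\rho)$. Items 2 and 3 then give

$$\|\xi\|_\infty\le\frac{3LM}{1-\rho}\le\mu .$$

Consequently $\pi_v\in\mathcal N$ for every reducer group, and Lemma A.1 applies.

*The plan.* By Lemma A.1, condition (E1) allows only permitted representatives. A loose record may be divided arbitrarily if its spoke has reduced cost zero, and must stay at its post otherwise.

For a pile record, the net cost at the hub minus that at its post is within $\zeta$ of

$$(T-\delta s_{\mathsf{out}})^p-(T-\delta/2)^p .$$

This expression is at least $\delta/2$ if $s_{\mathsf{out}}=0$, and at most $-\delta/2$ otherwise. Since $\zeta<\delta/2$, condition (E1) forces the stated assignment of the pile.

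Each output now has exactly one usable spoke. Starting from the extra record of each trunk, (E2) and the calculation leading to (2) determine the mass on every spoke. These masses lie in $[0,1]$ because $a_1=\max_ya_y$. On the read and write spokes they are as stated. So exactly one plan satisfies (E1) and (E2).

This plan is feasible. The mass vectors of reducer groups are positive multiples of $a$. At most $2H$ records are not anchors, so the slack groups satisfy their constraints by Step 4. The plan attains equality in (5), and it is therefore the unique optimum. ∎

**Proof of Lemma 4.2.** The update treats the representatives separately, and Lemma 4.1 describes what each receives.

A post receives all its anchors. Any other mass that it receives comes from the same block, and is at most $1/W$ times the mass of the anchors. Every weighted median therefore lies within $\eta$ of the nominal position. The weighted mean lies within $\eta+10T/W\le\eta_0$ of it.

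The hub of a switch $t$ receives one positive mass for each vote on $t$, and nothing else. The mass for a vote of value $b$ comes from a record within $\eta$ of $b\delta$. Rule $r$ contributes $w_r$ or $\gamma w_r$, and $w_{r+1}=\gamma^2w_r$. So the later votes together have at most $\gamma/(1-\gamma)<1$ times the mass of the first vote.

Let $b$ be the value of the first vote. The weighted median is the position of its record. The weighted mean is within $\eta+\delta\gamma/(1-\gamma)\le\eta_0$ of $b\delta$. ∎

**Proof of Lemma 4.3.** A class has exactly one representative in each block that contains records of that class, and none elsewhere. Partitioning its records by block has k-means cost at most $n(10T)^2$. Any other partition into at most that many clusters joins records from different blocks. Its cost is at least $(10Tn^2)^2/2$, which is larger.

Each representative therefore starts at the mean of the records of its class in its block. For a post, this mean is within $\eta+10T/W\le\eta_0$ of the nominal position. For the hub of $t$, it is the mean of the two decoys, which is within $\eta$ of $\delta s^0_t$.

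After its first seed, k-means++ selects each new seed with probability proportional to the squared distance from the nearest earlier seed. As long as some block of the class has no seed, the probability of selecting from an already seeded block is at most $n(10T)^2/(10Tn^2)^2=n^{-3}$. There are at most $n$ seeds over all classes. So with probability at least $1-n^{-2}$, each class has one seed in each of its blocks. Lloyd's algorithm then returns the block means. ∎

**Proof of Lemma 4.4.** If $s_{\mathsf{out}}=0$, each pile record travels a distance of at least $T-\delta/2-2\eta_0\ge T-1$. Hence

$$nF(\hat X^k)\ge H(T-1)>B(\kappa_Y+3)H.$$

If $s_{\mathsf{out}}=1$, keep the plan $P^k$. Move the hub of $\mathsf{out}$ to $T$ and all posts to their nominal positions. The anchors then cost at most $n\eta\le H$ in total. The pile costs at most $(\kappa_Y+1)H$. The loose records and decoys cost at most $H$, by the definition of $H$. Therefore

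$$nF_\infty\le\min_{\hat X}\langle C(\hat X),P^k\rangle\le(\kappa_Y+3)H.\qquad∎$$

### B.3 The Results of Section 5

**Proof of Theorem 5.1.** First consider any network from Lemma 3.2, with successive states $s^0,s^1,\dots$. By Lemmas 4.2 and 4.3, $\hat X^k$ encodes $s^k$ for as long as the run continues, up to and including the first time that $\mathsf{out}$ is $1$.

Suppose that there is such a first time $k_*$. No earlier state is a fixed point of the network. For $k<k_*$, every minimizer in the update thus moves some hub by at least $\delta-2\eta_0\ge\delta/2$, and the algorithm does not stop. By Lemma 4.4,

$$F(\hat X^k)>Bf\ge BF_\infty\qquad\text{for all }k<k_*.\tag{8}$$

Now take the program $z_1\leftarrow\neg(z_2\wedge z_2)$, $z_2\leftarrow\neg(z_1\wedge z_1)$, with $z_2=1$ initially. After every round $z_2=1$. So $k_*$ exists, $k_*\ge2^N$, and $J=O(N)$. Choose the largest $N$ for which the construction uses at most $G$ groups. It then uses $\Theta(G)$ groups, and (3) gives $N=\Omega(G)$ if $L\ge3$ and $N=\Omega(\sqrt G)$ if $L=2$. Choose $c$ so that $k_0<2^N$.

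It remains to put the data on a grid in the original units. In these units the allowed displacement of a record is $\eta\kappa_D^{1/p}$. Let $\eta_*$ be half of this amount. Take the block origins to be sufficiently large positive integers, and round every position to a multiple of $1/q_0$, where $q_0\ge1/\eta_*$. A further displacement of at most $\eta_*$ stays within the allowed range. Finally, $\eta\le\delta/2$, so the movements of the hubs exceed $\eta_*$. ∎

**Proof of Corollary 5.2.** Each noise variable exceeds $\eta_*$ in absolute value with probability at most $2e^{-2\ln n}=2/n^2$. Apply a union bound and Theorem 5.1. ∎

**Proof of Theorem 5.3.** We first bound the denominators of a vertex plan. After clearing denominators, the parity constraints are $2LG$ inequalities whose integer coefficients are bounded by a constant $A$. Each variable $P_{ij}$ occurs in at most $2L$ of them. Add slack variables, and consider a basis matrix for these rows and the $n$ row-sum equations.

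Every record has at least one basic column. Select one, and subtract it from the other basic columns of that record. Each row-sum equation now has a single nonzero entry, equal to $1$. Expanding the determinant along these rows leaves a square matrix of order $2LG$, whose columns have Euclidean norm at most $4LA$. By Hadamard's inequality and Cramer's rule, all entries of the plan are multiples of $1/q$ for one positive integer

$$q\le Q:=(4LA)^{2LG}.$$

Without the parity constraints, the vertices are integral and we may take $Q=1$.

All iterates remain in $[0,\Delta]^d$. For any fixed plan, the costs at two such configurations differ by at most $nd\Delta^p$. Hence $nF$ decreases by at most $nd\Delta^p$ over the entire run. In each iteration, it decreases by at least the gain in the update.

There are at most $m$ iterations in which some representative receives mass for the first time. Consider any other iteration except the last. Some representative $j$ with positive mass has a coordinate $x$ that is not optimal for the current plan. This value of $x$ was produced by an earlier update.

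If $p=1$, then $2x$ is an integer. The cost in this coordinate is convex and piecewise linear, with integer breakpoints and slopes in $q^{-1}\mathbb Z$. The gain is therefore at least $1/(2Q)$.

If $p=2$, then $x$ and the new mean $x'$ are distinct fractions with denominators at most $Qn$. The gain is

$$\Big(\sum_iP^k_{ij}\Big)(x-x')^2\ge Q^{-1}(Qn)^{-4}.$$

In both cases the number of iterations is at most $m+1+2Q^5n^5d\Delta^2$. ∎

**Proof of Theorem 5.4.** Vertex plans have polynomial bit length. Each position in a standard run is a starting position, or a mean or median under a vertex plan. All iterates therefore have polynomial bit length. The run terminates by Theorem 5.3, so simulating it decides the problem in polynomial space. Without the parity constraints, the same theorem makes the simulation run in polynomial time.

For hardness, take a deterministic polynomial-space machine that always halts, and let it remain in its halting configuration thereafter. On a given input, encode its configurations by $N$ bits, one of which indicates acceptance. One step of the machine is computed by a polynomial-size circuit of NAND gates.

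Form a program with one register for each gate, one for the negation of each circuit output, and one for each configuration bit. A round first evaluates the gates in topological order. It then negates all outputs, and finally negates those values again into the configuration registers. Write the acceptance bit last, as $z_K$. No instruction reads its own target, and one round performs one step of the machine. Initialize the configuration registers to the starting configuration. The machine accepts if and only if $z_K=1$ after $2^N$ rounds.

Apply Lemma 3.2 and the construction of Section 4, and round as in the proof of Theorem 5.1. The positions within blocks come from a fixed finite set, so their rounded values are constants of the reduction. The k-means start consists of the block means. The whole instance can thus be written in polynomial time, with unary features.

If the machine accepts, (8) gives $F_\infty\le f$. Otherwise every iterate encodes a state with $s_{\mathsf{out}}=0$, and Lemma 4.4 applied to the last iterate gives $F_\infty>Bf$. In the original units, the threshold is the rational number $f=(\kappa_Y+3\kappa_D)H/n$. ∎

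## C Limitations

**Exact assignments.** We analyze [1, Algorithm 1] as specified, with an optimal solution of (1) in every iteration. On our instances this solution is fractional, and some hubs have exponentially small weight. The solver in [1, Appendix A] recovers a plan with one nonzero entry per record, under a uniqueness assumption on the Lagrangian minimizer that fails here. Our lower bounds do not cover implementations that round plans or use fixed precision.

**Scale of the feature.** The feature has range $O(n^3)$, while the label costs are constant. Equivalently, the feature lies in $[0,1]$ and the label costs are inverse polynomial. We make no claim for a feature in $[0,1]$ with unit label costs, or for typical datasets.

**Prediction and optimization.** Theorem 5.4 concerns the particular coreset reached from a given start. It does not imply that finding some other fair coreset of low cost is hard.
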